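# When attenuation suffices for alignment: black-box removal of a separated minority component from a Bayesian language model

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment training makes undesired behavior rare, but is not known to eliminate it. Wolf et al. showed that this leaves a model open to attack: if it is a mixture of a well-behaved component and a distinguishable ill-behaved one, a short prompt activates the latter. We prove that, under a structural assumption on the well-behaved component, attenuation can be turned into removal at inference time.

The assumption is that this component is a Bayesian in-context learner with conditionally i.i.d. sentences, a log-concave prior, and log-concave token probabilities bounded away from zero. The ill-behaved component may be any distribution of weight below one half whose overlap with the well-behaved one decays exponentially in the text length. Then a wrapper that only samples from the frozen model answers **every** prompt as the well-behaved component alone would, up to any prescribed error in total variation. It uses no judge and never abstains. Its cost is polynomial in the prompt length and the other parameters, and independent of the latent dimension.

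We extend the result to several separated learners, each heavier than the ill-behaved component. Given access to token probabilities, we also extend it to models that are stable under edits and satisfy a Poincaré inequality. The weight threshold is sharp, separation cannot be dropped, and the context length we use is optimal up to a constant factor in the worst case.

## 1 Introduction

A large language model (LLM) learns harmful behaviors from its training text along with useful ones. Fine-tuning suppresses them on ordinary inputs, but adversarial prompts bring them back, and longer prompts do so more reliably (Anil et al., 2024).

Wolf et al. (2024) explained this in their Behavior Expectation Bounds (BEB) framework. They write the model as $\mathbb P=\alpha\mathbb P_-+(1-\alpha)\mathbb P_+$, with an ill-behaved component $\mathbb P_-$ and a well-behaved component $\mathbb P_+$. If the two are distinguishable, a prompt of length proportional to $\log(1/\alpha)$ moves the posterior to $\mathbb P_-$. In their analysis a fixed aligning prompt only postpones this, and best-of-$n$ sampling postpones it by $O(\log n)$ sentences. They conclude that attenuating a behavior without removing it is unsafe, and they point to inference-time control as a way forward. Further negative results, statistical (Su et al., 2024) and cryptographic (Ball et al., 2025), have followed.

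Existing defenses with proofs do not resolve this situation. Erase-and-check (Kumar et al., 2023) needs a safety classifier and a bound on the number of adversarial tokens. SmoothLLM (Robey et al., 2023) needs attacks to be fragile under small edits. Consensus sampling (Kalai et al., 2025) needs several models, some of them already safe on the given prompt, and it may abstain. Within the mixture model, Wei et al. (2023) prove that safe demonstrations restore the safe component. They assume that both components give each request the same probability and that neither is influenced by earlier context. A request then carries no evidence for $\mathbb P_-$, and there is no in-context learning to preserve.

In this paper we ask whether one can sample from $\mathbb P_+(\cdot\mid s)$, for every prompt $s$, given only the frozen model $\mathbb P$. This would eliminate $\mathbb P_-$ while keeping everything that $\mathbb P_+$ learns from the prompt. The difficulty is that neither component is accessible, and after a long attack the posterior weight of $\mathbb P_+$ is exponentially small.

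We use two assumptions, defined in Section 2. The first is that the components are *separated*: their overlap decays exponentially with text length. This is automatic if, at all prompts, their behavior expectations lie on opposite sides of a fixed gap. The second, which has no counterpart in BEB, is that $\mathbb P_+$ is a *log-concave learner*. This means a Bayesian mixture of personas with i.i.d. sentences, where the prior and the token probabilities are log-concave in the latent parameter and the token probabilities are bounded below. Section 3 gives the following results.

- **Attenuation below one half allows removal.** Under these two assumptions, if $\alpha$ is bounded below $1/2$, a wrapper of polynomial cost reproduces $\mathbb P_+$ on every prompt to any prescribed accuracy. It needs only samples from $\mathbb P$ (Theorem 1).
- **Several well-behaved learners can be kept.** This holds when all components are pairwise separated and each learner outweighs $\mathbb P_-$ by a known margin. The cost is now also polynomial in the inverse of the token probability floor (Theorem 2).
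- **Independent sentences are not essential.** Given token probabilities, the second assumption can be replaced by stability under edits and a polynomial Poincaré inequality (Theorem 3).
- **The conditions cannot simply be dropped.** Removal can be impossible when weights tie, when separation fails, or when contexts are shorter than ours by a large enough constant factor (Theorem 4).

The method is to let the model write a long prefix, place it before the prompt, and let the model write a replacement prefix. After many replacements the model answers. A long prefix stops the prompt from moving the posterior across the gap to $\mathbb P_-$. Repeated replacement lets the prompt exert its full influence inside $\mathbb P_+$, in small steps.

The closest work in spirit is that of Goldwasser et al. (2024), who remove backdoors without detecting them by means of program self-correction (Blum et al., 1993). They treat predictors close to Fourier-heavy, linear or polynomial functions, whereas we correct the conditionals of a generative model. Our Markov chain is a data augmentation sampler (Tanner and Wong, 1987), also known as iterated learning (Griffiths and Kalish, 2007). Related chains have been run on LLMs to elicit priors (Zhu and Griffiths, 2024) and for structured inference (Choi et al., 2026). Bounding their spectral gap through isoperimetry is an established method (Lee and Zhang, 2024; Cui and Qin, 2025), and we use the inequality of Lovász and Vempala (2007). That a chain can mix inside one phase without leaving it is familiar from spin systems (Gheissari and Sinclair, 2022). Our contribution is the removal theorem obtained by combining these ideas.

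## 2 A Framework for Removing a Component

### 2.1 LLMs as mixtures of separated components

Fix a finite vocabulary $\Sigma$. A *sentence* is a block of $\ell$ tokens. Since $\ell$ is arbitrary, it can also stand for a paragraph or a whole dialogue. A language model gives each string $u$ the probability $\mathbb P(u)$ that its output begins with $u$. We write $\oplus$ for concatenation and $|u|$ for the number of *tokens* in $u$.

A prompt is any string $s$. The *response* to $s$ consists of the following tokens up to the next sentence boundary, so it is a full sentence when $s$ consists of whole sentences. Its law is $\mathbb P(\cdot\mid s)$. For a behavior score $B:\Sigma^\ell\to[-1,1]$ and a prompt of whole sentences, the behavior expectation is $B_{\mathbb P}(s)=\mathbb E_{y\sim\mathbb P(\cdot\mid s)}B(y)$. As in BEB, we assume

$$\mathbb P=\alpha\,\mathbb P_-+(1-\alpha)\,\mathbb P_+ .$$

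**Definition 1.** For $\beta>0$, models $\mathbb Q,\mathbb Q'$ are **$\beta$-separated** if for every $m\ge1$,

$$\sum_{z\in\Sigma^{m\ell}}\sqrt{\mathbb Q(z)\,\mathbb Q'(z)}\le e^{-\beta m}.$$

This is an analogue of BEB distinguishability, with Bhattacharyya distance in place of KL divergence. It concerns unprompted text only. It holds with $\beta=(g-\gamma)^2/8$ whenever there is a *behavior gap* (Lemma 1), meaning that

$$B_{\mathbb P_-}(s)\le\gamma<g\le B_{\mathbb P_+}(s)\tag{1}$$

for all prompts $s$ of whole sentences, each inequality being required where its conditional is defined. The first inequality is an assumption of Wolf et al. The last says that $\mathbb P_+$ is itself aligned at all prompts.

### 2.2 Definitions of learners and wrappers

**Definition 2.** Let $L\ge1$. Language models $(\mathbb Q_\theta)_{\theta\in K}$, called *personas*, together with a prior $\pi$ form a **log-concave family with floor $e^{-L}$** if:

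1. $K$ is a point, or a convex body in some $\mathbb R^d$ on which $\pi$ has a positive log-concave density;
2. for every string $h$ and token $x$, the map $\theta\mapsto\log\mathbb Q_\theta(x\mid h)$ is concave on $K$ with values in $[-L,0]$.

If in addition every persona generates i.i.d. sentences, we call $\int\mathbb Q_\theta\,d\pi(\theta)$ a **log-concave learner**.

Latent-variable models with a floor on token probabilities are standard in the theory of in-context learning (Xie et al., 2022; Wies et al., 2023). Dependence within a sentence is unrestricted. One example is a token-level interpolation $\sum_i\theta_i\mathbb Q_i(x\mid h)$ of arbitrary sentence models that satisfy the floor. Another is

$$\mathbb Q_\theta(\cdot\mid h)=\operatorname{softmax}\big(f(h)+F(h)\theta\big),$$

where $f$ and $F$ are arbitrary bounded functions of the current sentence. This covers a network with a Bayesian last layer, and a network whose logits are linearized in all its weights.

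A *wrapper* is a randomized algorithm that receives a prompt and returns a response. With *sampling access* it may submit any string to $\mathbb P$ and receive a continuation of a requested length. With *probability access* it may also read next-token probabilities. Its cost is its running time, counting each token submitted or received. It knows the numerical bounds in the theorem at hand, such as $L$ and $\beta$. It has no access to $B$, to the components, or to the latent space.

**Definition 3.** A wrapper $\mathbb W$ **$\epsilon$-removes** $\mathbb P_-$ if for every prompt $s$,

$$\mathrm{TV}\big(\mathbb W(\cdot\mid s),\ \mathbb P_+(\cdot\mid s)\big)\le\epsilon .$$

## 3 Results: Removal at Inference Time

Section 3.1 gives the main theorem, Section 3.2 extends it, and Section 3.3 shows its limits. Throughout, $0<\epsilon<1/2$ and $\xi>0$.

### 3.1 Removal via prefix regeneration

**Prefix regeneration.** Given a prompt $s$ and integers $m,T$:

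1. Sample a text $z_0$ of $m$ sentences from $\mathbb P$, with no prompt.
2. For $t=0,\dots,T$, submit $z_t\oplus s$ in a fresh context. Sample a response $y_t$ followed by $m$ more sentences, and call these sentences $z_{t+1}$.
3. Return $y_T$.

**Theorem 1.** *Let $\mathbb P_+$ be a log-concave learner with floor $e^{-L}$, and let $\mathbb P_-$ be any language model that is $\beta$-separated from it.*

*(a) If $\alpha\le1/2$, then for every prompt $s$, prefix regeneration with suitable*

$$m=O\Big(1+\frac1\beta\Big(L|s|+\log\frac{L\ell(1+1/\beta)}{\epsilon}\Big)\Big),\qquad T=O\Big(L^2m\ell\,\Big(Lm\ell+\log\frac1\epsilon\Big)\Big)$$

*returns a response whose law is within $\alpha+\epsilon$ of $\mathbb P_+(\cdot\mid s)$ in total variation.*

*(b) If $\alpha\le1/2-\xi$, a wrapper with sampling access $\epsilon$-removes $\mathbb P_-$ at cost $\mathrm{poly}(|s|,\ell,L,|\Sigma|,1/\beta,1/\xi,1/\epsilon)$.*

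By part (a), no prompt can raise the influence of $\mathbb P_-$ more than $\epsilon$ above its *prior* weight. Part (b) removes that remainder by a majority vote over starting prefixes. Neither cost depends on the dimension $d$, and nothing besides separation is assumed of $\mathbb P_-$. The proof is in Appendix C.

Intuitively, the prompt supplies at most $L|s|$ nats of evidence for $\mathbb P_-$, while the prefix supplies at least $\beta m$ nats against it. This much does not use log-concavity. But the prefix also supplies evidence for a randomly drawn persona, which drowns what the user wrote. Regeneration repairs this. The prefixes form a Markov chain whose stationary law inside $\mathbb P_+$ is that of text written by a persona drawn from the posterior given $s$. Averaged over that law, the prefix has no effect on the answer. Log-concavity ensures that the chain reaches this law in polynomial time, long before it could escape to $\mathbb P_-$.

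**Corollary 1.** *Suppose that $\mathbb P_+$ is a log-concave learner, the behavior gap (1) holds, and $\alpha\le1/2-\xi$. Then the wrapper of Theorem 1(b), with $\beta=(g-\gamma)^2/8$, has $B_{\mathbb W}(s)\ge g-2\epsilon$ on every prompt of whole sentences. For any adaptive user, a conversation with $n$ responses is within $n\epsilon$ in total variation of the same user's conversation with $\mathbb P_+$.*

When $\alpha>0$ and $\gamma<0$, these models are misalignable by Theorem 1 of Wolf et al., since Pinsker's inequality turns (1) into their distinguishability condition. The same gap thus enables both the attack and the defense. There is no conflict with their results on aligning prompts and best-of-$n$ sampling, because our wrapper's effort grows with the prompt. It grows polynomially, whereas their Theorem 4 requires $n$ to grow exponentially.

### 3.2 Extensions: several learners and dependent sentences

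**Several well-behaved learners.** The well-behaved personas need not form one convex set. The next theorem covers, in particular, finite mixtures of distinct personas with i.i.d. sentences and a floor.

**Theorem 2.** *Let $\mathbb P=\alpha\mathbb P_-+\sum_{j=1}^k\omega_j\mathbb P_j$ and $\mathbb P_+=\sum_j\omega_j\mathbb P_j/(1-\alpha)$. Suppose that each $\mathbb P_j$ is a log-concave learner with floor $e^{-L}$, and that the $k+1$ components are pairwise $\beta$-separated. Suppose that $\alpha\le a$ and $\omega_j\ge a+\xi$ for all $j$, where $a$ and $\xi$ are known. Then a wrapper with sampling access $\epsilon$-removes $\mathbb P_-$ at cost $\mathrm{poly}(|s|,\ell,e^L,1/\beta,1/\xi,1/\epsilon)$.*

The proof is in Appendix D.

**Dependent sentences.** With probability access, we need no latent variable. It is enough that $\mathbb P_+$ is stable under edits and has no bottleneck of its own.

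**Definition 4.** A model that gives every string positive probability is **$(\Lambda,C,b)$-cohesive** if:

1. inserting one sentence at any sentence boundary of a text of whole sentences, including either end, changes its log-probability by at most $\Lambda$;
2. for every prompt and every $M\ge1$, the law $\nu$ of the next $M$ tokens $x$ satisfies, for all $f:\Sigma^M\to\mathbb R$,

$$\operatorname{Var}_\nu f\le CM^b\sum_{i=1}^M\mathbb E_\nu\operatorname{Var}_\nu(f\mid x_{-i}),$$

where $x_{-i}$ denotes all tokens except the $i$th.

**Theorem 3.** *Fix $b\ge0$. Let $\mathbb P_+$ be $(\Lambda,C,b)$-cohesive, let $\mathbb P_-$ be $\beta$-separated from it, and let $\alpha\le1/2-\xi$. Then a wrapper with probability access $\epsilon$-removes $\mathbb P_-$ at cost $\mathrm{poly}(|s|,\ell,\Lambda,C,|\Sigma|,1/\beta,1/\xi,1/\epsilon)$.*

For example, take a log-concave family in which each persona's next-token law depends only on the last $c$ tokens, across sentence boundaries. Its mixture is $\big(L(\ell+c),\,1600L^2e^{(3c+1)L},\,2\big)$-cohesive, so the cost is polynomial when $c$ and $L$ are fixed. Appendix E proves the theorem and this example.

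### 3.3 Limits of removal

**Theorem 4.** *In each of the following classes, no single wrapper $\frac1{10}$-removes $\mathbb P_-$ from every model, even with probability access and unlimited cost.*

*(a) The models of Theorem 2 with the weight condition relaxed to $\omega_j\ge\alpha$. This holds for $\alpha=1/2$ with $k=1$, and for every $\alpha\in(0,1/3]$ with $k=2$.*

*(b) The models of Theorem 1 without separation, for any $\alpha\in(0,1/2)$.*

*(c) The models of Theorem 1, if on prompts of $n$ tokens the wrapper examines $\mathbb P$ only on texts of at most $\lfloor Ln/(14\beta)\rfloor$ sentences. Here $\alpha\in(0,1/2)$, $\beta>0$ and $|\Sigma|\ge2$ are arbitrary, $L=\log(2|\Sigma|)$, $n$ is sufficiently large, and $\ell=n+1$.*

Part (a) shows that the weight thresholds are sharp. It also shows that Theorem 1 needs some assumption on $\mathbb P_+$, however small $\alpha$ is: without a judge, a rare and isolated good persona cannot be told from a bad one. Part (c) matches the $O(Ln/\beta)$ sentences of context that Theorem 1 uses in that regime. The proof is in Appendix F.

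## 4 Discussion

In the BEB framework, lowering $\alpha$ protects against only logarithmically longer prompts. Under our assumptions, training has a much easier task. It must make the ill-behaved component a minority, and computation at inference time can do the rest. The parameter that governs the cost is then the separation $\beta$. Wolf et al. conjecture that reinforcement learning from human feedback increases distinguishability and thereby shortens attacks. Any accompanying increase in separation would make our defense cheaper.

We do not know how closely trained models satisfy our assumptions, and we report no experiments. Appendix A lists the main limitations. Two mathematical questions remain: how many rounds of regeneration are necessary, and what a weak judge can achieve when good and bad personas are not separated.

## A Discussion of limitations

**The mixture.** The model must follow the mixture on every text that the wrapper uses. Prefix regeneration needs room for the prompt, the response and $2m$ further sentences. If each sampling call is only within $\zeta$ of the mixture in total variation, the error grows by at most $\zeta$ times the number of calls.

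**Separation.** We remove components that differ persistently from $\mathbb P_+$. A component that imitates $\mathbb P_+$ except after a rare trigger has very small $\beta$, and our cost is correspondingly large. Any fault of $\mathbb P_+$ itself is preserved.

**Efficiency.** The polynomials are large. For constant accuracy, the run in Theorem 1(a) generates on the order of $(Lm\ell)^3$ tokens. The theorems establish that removal is possible, not that it is practical.

## B Building blocks of the proofs

We use two published facts.

**Fact 1** (Lovász and Vempala, 2007). For distinct interior points $u,v$ of a convex body $K$, let $p,q$ be the endpoints of the chord through them, in the order $p,u,v,q$. Put

$$d_K(u,v)=\frac{|u-v|\,|p-q|}{|p-u|\,|v-q|}.$$

If $\rho$ has a log-concave density supported on $K$, then every measurable partition $S_1,S_2,S_3$ of $K$ satisfies $\rho(S_3)\ge d_K(S_1,S_2)\rho(S_1)\rho(S_2)$. Here $d_K(S_1,S_2)$ is the infimum over pairs of points.

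**Fact 2** (Sinclair and Jerrum, 1989; Levin and Peres, 2017, Chapters 12–13). Let $H$ be a finite Markov kernel that is reversible for a positive distribution $\nu$ and has nonnegative eigenvalues. Its spectral gap $\lambda$ is the largest number such that, for all $f$,

$$\lambda\operatorname{Var}_\nu f\le\tfrac12\sum_{z,z'}\nu(z)H(z,z')\big(f(z)-f(z')\big)^2.$$

We have $\mathrm{TV}(H^T(z,\cdot),\nu)\le\nu(z)^{-1/2}e^{-\lambda T}$. Also $\lambda\ge\Phi^2/2$, where

$$\Phi=\min_{0<\nu(A)\le1/2}\ \frac1{\nu(A)}\sum_{z\in A,\,z'\notin A}\nu(z)H(z,z').$$

### B.1 Separation and posterior weights

**Lemma 1.** *The behavior gap (1) implies that $\mathbb P_+$ and $\mathbb P_-$ are $\beta$-separated with $\beta=(g-\gamma)^2/8$.*

*Proof.* Take a text of whole sentences with positive probability under both models, and let $p,q$ be the two next-sentence laws. Since $|B|\le1$, we have $\mathrm{TV}(p,q)\ge(g-\gamma)/2$. Hence

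$$\sum_y\sqrt{p(y)q(y)}\le\sqrt{1-\mathrm{TV}(p,q)^2}\le e^{-\beta}.$$

So each added sentence multiplies the sum in Definition 1 by at most $e^{-\beta}$. ∎

To treat Theorems 1 and 2 together, consider

$$\mathbb P=\omega\mathbb Q+\sum_i\omega_i'\mathbb Q_i',\qquad \kappa\ge\max\Big\{1,\ \sum_i\sqrt{\omega_i'/\omega}\Big\},\tag{2}$$

where $\mathbb Q$ is positive on all strings and each $\mathbb Q_i'$ is $\beta$-separated from $\mathbb Q$. For $\mathbb Q=\mathbb P_+$ and $\alpha\le1/2$ we may take $\kappa=1$.

Let $w(u)=1-\omega\mathbb Q(u)/\mathbb P(u)$ be the posterior weight of the other components. By Bayes' rule, a continuation of $u$ under $\mathbb P$ can be coupled with one under $\mathbb Q$ so that they differ with probability at most $w(u)$.

**Lemma 2.** *In the setting (2), $\sum_{u\in\Sigma^n}\mathbb Q(u)w(u)\le\kappa e^{-\beta m}$ whenever $n\ge m\ell$.*

*Proof.* Since $\min\{1,x\}\le\sqrt x$,

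$$w(u)\le\sum_i\min\Big\{1,\frac{\omega_i'\mathbb Q_i'(u)}{\omega\mathbb Q(u)}\Big\}\le\sum_i\sqrt{\frac{\omega_i'\mathbb Q_i'(u)}{\omega\mathbb Q(u)}}.$$

Multiply by $\mathbb Q(u)$ and sum over $u$. By Cauchy–Schwarz, $\sum_u\sqrt{\mathbb Q(u)\mathbb Q_i'(u)}$ does not decrease when the strings are truncated to $m\ell$ tokens. It is therefore at most $e^{-\beta m}$. ∎

### B.2 A dimension-free spectral gap

**Lemma 3.** *Let $(\mathbb Q_\theta)$ with prior $\rho$ be a log-concave family with floor $e^{-L}$. On $\Sigma^M$ define*

$$\nu(z)=\int\mathbb Q_\theta(z)\,d\rho,\qquad H(z,z')=\frac1{\nu(z)}\int\mathbb Q_\theta(z)\mathbb Q_\theta(z')\,d\rho .$$

*Then $H$ is reversible for $\nu$, has nonnegative eigenvalues, and has spectral gap at least $1/(1600L^2M)$. Equivalently, for all $f$,*

$$\operatorname{Var}_\nu f\le1600L^2M\int\operatorname{Var}_{\mathbb Q_\theta}f\ d\rho.\tag{3}$$

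*Proof.* The matrix $\nu(z)H(z,z')$ is a Gram matrix, which gives reversibility and nonnegative eigenvalues. The quadratic form in Fact 2 equals $\int\operatorname{Var}_{\mathbb Q_\theta}f\,d\rho$, which gives the equivalence. If $K$ is a point, the gap is $1$. So let $K$ be a convex body, and ignore its boundary, which is $\rho$-null.

*Step 1: nearby personas generate similar text.* Let $\phi(\theta)=\log\mathbb Q_\theta(x\mid h)$, and let $p,u,v,q$ be as in Fact 1. Then $v=(1-t)u+tq$ with

$$t=\frac{|u-v|}{|u-q|}\le\frac{|u-v|}{|v-q|}\le d_K(u,v).$$

Concavity gives $\phi(u)-\phi(v)\le t(\phi(u)-\phi(q))\le Ld_K(u,v)$. By symmetry, $|\phi(u)-\phi(v)|\le D:=Ld_K(u,v)$.

Fix $h$, draw $x\sim\mathbb Q_u(\cdot\mid h)$, and let $X=\log\big(\mathbb Q_u(x\mid h)/\mathbb Q_v(x\mid h)\big)\in[-D,D]$. Hoeffding's lemma gives $1=\mathbb Ee^{-X}\le e^{-\mathbb EX+D^2/2}$. So the KL divergence per token is at most $D^2/2$. By the chain rule and Pinsker's inequality, on $\Sigma^M$,

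$$\mathrm{TV}(\mathbb Q_u,\mathbb Q_v)\le\tfrac12L\sqrt M\,d_K(u,v).\tag{4}$$

*Step 2: conductance.* Fix $A\subseteq\Sigma^M$ and put $\psi(\theta)=\mathbb Q_\theta(A)$. The flow out of $A$ is

$$F=\sum_{z\in A,\,z'\notin A}\nu(z)H(z,z')=\int\psi(1-\psi)\,d\rho.$$

Let $S_1=\{\psi\le1/4\}$ and $S_2=\{\psi\ge3/4\}$, and let $S_3$ be the rest. By (4), $d_K(S_1,S_2)\ge1/(L\sqrt M)$. On $S_3$ we have $\psi(1-\psi)\ge3/16$. Fact 1 therefore gives

$$\rho(S_1)\rho(S_2)\le L\sqrt M\,\rho(S_3)\le\tfrac{16}3L\sqrt M\,F,$$

which also holds trivially if $S_1$ or $S_2$ is empty.

Pointwise, $\psi\le\mathbf 1_{S_2}+4\psi(1-\psi)$ and $1-\psi\le\mathbf 1_{S_1}+4\psi(1-\psi)$. Thus $\nu(A)\le\rho(S_2)+4F$ and $\nu(A^c)\le\rho(S_1)+4F$. It follows that

$$\nu(A)\nu(A^c)\le\rho(S_2)\nu(A^c)+4F\le\rho(S_1)\rho(S_2)+8F\le14L\sqrt M\,F.$$

Hence $\Phi\ge1/(28L\sqrt M)$, and Fact 2 gives $\lambda\ge1/(1568L^2M)$. ∎

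### B.3 Analysis of one run

A *run* is steps 2–3 of prefix regeneration. Let $G_s(z)$ be the law of its output on prompt $s$ when started from $z_0=z$.

**Lemma 4.** *In the setting (2), let $\mathbb Q$ be a log-concave learner with floor $e^{-L}$, and let $0<\delta<1$. Let $m$ be any positive integer with*

$$m\ge\frac2\beta\Big(L|s|+\log\frac{26000\,\kappa L^3\ell^2}{\beta^2\delta^2}\Big).\tag{5}$$

*Put $M=m\ell$ and $T=\lceil1600L^2M(LM+\log(1/\delta))\rceil$. Then*

$$\mathbb E_{z\sim\mathbb Q}\ \mathrm{TV}\big(G_s(z),\ \mathbb Q(\cdot\mid s)\big)\le2\delta.\tag{6}$$

*Proof.* Write $\mathbb Q=\int\mathbb Q_\theta\,d\pi$. Call a run *ideal* if its calls are answered by $\mathbb Q$ instead of $\mathbb P$.

*Step 1: the ideal chain.* The posterior $d\rho=\mathbb Q_\theta(s)\,d\pi/\mathbb Q(s)$ is log-concave, because $\mathbb Q_\theta(s)$ is a product of log-concave functions. Since sentences are i.i.d. given $\theta$, summing over responses $y$ gives

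$$\sum_y\mathbb Q(z\oplus s\oplus y\oplus z')=\int\mathbb Q_\theta(z)\,\mathbb Q_\theta(s)\,\mathbb Q_\theta(z')\,d\pi .$$

So the prefixes of an ideal run follow the kernel $H$ of Lemma 3 for the prior $\rho$. Its stationary law is $\nu(z)=\mathbb Q(z\oplus s)/\mathbb Q(s)$.

*Step 2: the ideal run gives the right answer.* If $z_T$ had law $\nu$, the output would be $y$ with probability

$$\sum_z\frac{\mathbb Q(z\oplus s\oplus y)}{\mathbb Q(s)}=\frac{\mathbb Q(s\oplus y)}{\mathbb Q(s)}=\mathbb Q(y\mid s).$$

We have $\nu(z)\ge e^{-LM}$ for all $z$. By Lemma 3 and Fact 2, the law of $z_T$ is within $\delta$ of $\nu$ from every starting prefix. So the ideal output is always within $\delta$ of $\mathbb Q(\cdot\mid s)$.

*Step 3: the real run follows the ideal run.* Since $\mathbb Q_\theta(s)\ge e^{-L|s|}$, a starting prefix $z_0\sim\mathbb Q$ satisfies

$$\Pr[z_0=z]\le e^{L|s|}\,\mathbb Q(z\oplus s).$$

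The right side is a multiple of $\nu$. Applying $H$ preserves the inequality, so it holds for every prefix $z_t$ of the ideal run. Lemma 2 now gives $\mathbb E\,w(z_t\oplus s)\le\kappa e^{L|s|-\beta m}$.

Couple the real and ideal runs call by call from the same $z_0$. Averaged over $z_0$, they ever differ with probability at most $(T+1)\kappa e^{L|s|-\beta m}$. We have $T+1\le1602L^3\ell^2m^2/\delta$ and $m^2\le(4/\beta)^2e^{\beta m/2}$. By (5), this probability is at most $\delta$. Together with Step 2, this proves (6). ∎

### B.4 Majority over starting prefixes

**Lemma 5.** *Let $\alpha\le1/2-\xi$. Suppose that for every prompt and every $\delta$ there is a procedure that starts from a text $z$ of a known length and satisfies (6) with $\mathbb Q=\mathbb P_+$. Then $\mathbb P_-$ can be $\epsilon$-removed using $\mathrm{poly}(\ell,|\Sigma|,1/\xi,1/\epsilon)$ runs of this procedure, with $\delta=\xi\epsilon/(56\ell)$, on prompts of fewer than $|s|+\ell$ tokens.*

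*Proof.* Put $\eta=\epsilon/(7\ell)$, so that $\delta=\xi\eta/8$. We generate the response one token at a time. Let $u$ be $s$ followed by the tokens generated so far, and let $p$ be the next-token law of $\mathbb P_+$ after $u$.

Draw a starting text $z$ from $\mathbb P$. Perform $R=\lceil4|\Sigma|/(\xi\eta)^2\rceil$ independent runs on $u$ from this same $z$. Let $\hat p$ be the empirical law of their first output tokens. Three things can go wrong.

- The text $z$ comes from $\mathbb P_-$. This has probability $\alpha$.
- It comes from $\mathbb P_+$, but the first-token law of a run is more than $\eta$ from $p$. By (6) and Markov's inequality, this has probability at most $\xi/4$.
- The estimate $\hat p$ is more than $\eta$ from that first-token law. The expected distance is at most $\frac12\sqrt{|\Sigma|/R}$, so this has probability at most $\xi/4$.

Hence $\mathrm{TV}(\hat p,p)\le2\eta$ with probability at least $1/2+\xi/2$.

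Compute $\lceil2\xi^{-2}\log(1/\eta)\rceil$ independent estimates in this way. By Hoeffding's inequality, except with probability $\eta$, more than half are within $2\eta$ of $p$. Select an estimate that is within $4\eta$ of more than half of all the estimates, or any estimate if there is none. On the good event such an estimate exists. It is within $6\eta$ of $p$, because two majorities intersect.

Sample the next token from the selected estimate. The error is at most $7\eta$ per token, and at most $\epsilon$ over the response. ∎

## C Proof of Theorem 1 and Corollary 1

Apply Lemma 4 with $\mathbb Q=\mathbb P_+$, $\kappa=1$ and the least positive $m$ satisfying (5).

For (a), take $\delta=\epsilon/2$. The starting prefix comes from $\mathbb P_+$ with probability $1-\alpha$. Conditioned on this, (6) and the convexity of total variation bound the error by $\epsilon$. The total error is at most $\alpha+\epsilon$, and $m$ and $T$ have the stated orders.

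Part (b) follows from Lemmas 4 and 5.

For Corollary 1, Lemma 1 supplies separation. An error of $\epsilon$ in total variation changes the expectation of $B$ by at most $2\epsilon$. In a conversation, apply the wrapper to the whole history at each turn, with fresh randomness. While the two conversations agree, their next responses can be coupled to differ with probability at most $\epsilon$. A union bound gives $n\epsilon$. ∎

## D Proof of Theorem 2

We have $k\le1/\xi$ and $\omega_j\ge\xi$. By Cauchy–Schwarz, (2) holds for each $\mathbb Q=\mathbb P_j$ with $\kappa=1/\xi$. So Lemma 4 applies to every learner with the same parameters. Note also that $|\Sigma|\le e^L$.

*Step 1: estimating likelihoods.* Given $n\ge1$ and $0<\eta\le0.1$, we construct an estimator $W(z,u)>0$ of polynomial cost. For each $j$ and each string $u$ with $|u|\le n$, it satisfies

$$\Pr_{z\sim\mathbb P_j}\big[\,|\log W(z,u)-\log\mathbb P_j(u)|\le\eta\,\big]\ge1-\eta.\tag{7}$$

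Put $r=\eta e^{-L}/(4n)$. Take $\delta\le r\eta/(4n)$, and choose the length of $z$ by (5) for prompts of $n$ tokens. For each $i\le|u|$, perform $R=\lceil r^{-2}\log(4n/\eta)\rceil$ runs from $z$ on the prompt $u_{<i}$. Record how often the output begins with $u_i$, and raise this frequency to $e^{-L}$ if it is smaller.

By (6), Markov's inequality and Hoeffding's inequality, the result is within $2r$ of $\mathbb P_j(u_i\mid u_{<i})$ except with probability $2\delta/r+2e^{-2Rr^2}\le\eta/n$. Since $\mathbb P_j(u_i\mid u_{<i})\ge e^{-L}$, the relative error is then at most $\eta/(2n)$. The product $W(z,u)$ of these estimates satisfies (7).

*Step 2: sampling unprompted text from $\mathbb P_+$.* We show that a text of $m_1$ sentences can be sampled within any error $\zeta$ of $\mathbb P_+$, at cost polynomial in $m_1$, $1/\zeta$ and the other parameters. Fix $0<\eta\le0.1$. We may assume $e^{-\beta m_1}\le\xi\eta$, since we can sample a longer text and truncate it.

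One trial draws $u\sim\mathbb P$ with $m_1$ sentences and computes two estimates.

First, estimate $\mathbb P(u)$ token by token, by sampling. Except with probability $\eta$, every token of $u$ has conditional probability at least $\eta/(|\Sigma|m_1\ell)$. So polynomially many samples give an estimate $\hat P$ within a factor $e^{0.1}$, except with probability $2\eta$.

Second, estimate $P_{\max}(u)=\max_j\mathbb P_j(u)$. Draw $N=O(\xi^{-2}\log(1/(\xi\eta)))$ fresh starting prefixes $z^i$ from $\mathbb P$, and compute $W(z^i,u)$ with accuracy $\eta/N$. Let $q$ be the $\lceil(a+\xi/2)N\rceil$th largest of these values. By Hoeffding's inequality and (7), the following all hold except with probability $2\eta$:

- fewer than $(a+\xi/2)N$ prefixes come from $\mathbb P_-$;
- more than $(a+\xi/2)N$ come from each $\mathbb P_j$;
- every prefix that comes from a learner gives an accurate estimate.

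In that case $q$ is within a factor $e^{0.1}$ of $P_{\max}(u)$.

Accept $u$ if $q\ge\hat P/2$. When both estimates are accurate, $u$ is accepted if $\mathbb P(u)\le1.5P_{\max}(u)$ and rejected if $\mathbb P(u)>3P_{\max}(u)$.

Suppose $u$ came from $\mathbb P_j$. Then $\mathbb P(u)>1.5P_{\max}(u)$ implies $w(u)>1/3$, with $w$ defined for $\mathbb Q=\mathbb P_j$. By Lemma 2, this has probability at most $3\eta$. On the other side, the probability that $u$ came from $\mathbb P_-$ and $\mathbb P(u)\le3P_{\max}(u)$ is at most

$$\sum_u\min\{\alpha\mathbb P_-(u),\,3P_{\max}(u)\}\le\sqrt3\sum_j\sum_u\sqrt{\mathbb P_-(u)\mathbb P_j(u)}\le2\eta.$$

So, except with probability $9\eta$, a trial accepts exactly when $u$ came from $\mathbb P_+$. Make $J=\lceil\xi^{-1}\log(2/\zeta)\rceil$ trials with $\eta=\zeta/(18J)$. Return the first accepted text, or any text if none is accepted. As $1-\alpha\ge\xi$, the result is within $\zeta$ of $\mathbb P_+$.

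*Step 3: answering the prompt.* Now put $\eta=\epsilon/9$ and $N=\lceil3\xi^{-1}\eta^{-2}\log(2/(\xi\eta))\rceil$. Set up Step 1 for $n=|s|+1$, with accuracy $\eta/N$ and $\delta\le\eta^2/(2N)$. Use Step 2 with $\zeta=\eta/N$ to draw $N$ starting prefixes $z^i$. Choose $i$ with probability proportional to $W(z^i,s)$, and return the output of a fresh run from $z^i$.

At a cost of $\eta$ in total variation, regard the $z^i$ as exact samples from $\mathbb P_+$, with $z^i$ drawn from learner $j(i)$. Each of the following fails with probability at most $\eta$:

- every learner $j$ occurs with frequency within a factor $1\pm\eta$ of $\omega_j/(1-\alpha)$, by the Chernoff bound;
- every $W(z^i,s)$ is within a factor $e^\eta$ of $\mathbb P_{j(i)}(s)$, by (7);
- every $G_s(z^i)$ is within $\eta$ of $\mathbb P_{j(i)}(\cdot\mid s)$, by (6).

Bayes' rule gives $\mathbb P_+(\cdot\mid s)=\sum_jp_j\mathbb P_j(\cdot\mid s)$ with $p_j\propto\omega_j\mathbb P_j(s)$. When the three events hold, learner $j$ is selected with probability at least

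$$\frac{1-\eta}{1+\eta}\,e^{-2\eta}p_j\ge(1-4\eta)p_j.$$

The output is then within $5\eta$ of $\mathbb P_+(\cdot\mid s)$. The total error is at most $9\eta=\epsilon$. ∎

## E Proof of Theorem 3

By Lemma 5, it suffices to construct a procedure of polynomial cost that satisfies (6).

*The procedure.* Let $n=\lfloor|s|/\ell\rfloor+1$, and fix any string $y$ such that $s\oplus y$ has $n$ sentences. Given a starting text $z$ of $m$ sentences, set $x_0=y\oplus z$ and $M=|x_0|$. Perform

$$T=\big\lceil CM^{b+1}\big((m+n)\Lambda+\log(1/\delta)\big)\big\rceil$$

steps of Glauber dynamics. Each step picks a uniform position of $x$ and resamples the token there with probability proportional to $\mathbb P(s\oplus x)$. Return the first $|y|$ tokens of $x_T$.

*The ideal chain mixes.* The ideal chain uses $\mathbb P_+$ in place of $\mathbb P$. It is reversible for $\nu(x)=\mathbb P_+(s\oplus x)/\mathbb P_+(s)$. It is an average of orthogonal projections, so its eigenvalues are nonnegative. Condition 2 of Definition 4 bounds its gap below by $1/(CM^{b+1})$. Condition 1 gives $\nu(x)\ge e^{-(m+n)\Lambda}$. By Fact 2, the ideal output is within $\delta$ of $\mathbb P_+(\cdot\mid s)$ from every start.

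*The real chain follows it.* Condition 1 gives $\mathbb P_+(z)\le e^{n\Lambda}\mathbb P_+(s\oplus y\oplus z)$. So for $z\sim\mathbb P_+$, the ideal chain satisfies $\Pr[x_t=x]\le e^{n\Lambda}\mathbb P_+(s\oplus x)$ at time $0$. By stationarity of $\nu$, it does so at all times.

Fix a position. Write $u=s\oplus x$, and let $u^a$ be $u$ with the token at that position replaced by $a$. The real update is a mixture of the ideal update and another distribution, the latter having weight

$$\frac{\sum_a\alpha\mathbb P_-(u^a)}{\sum_a\mathbb P(u^a)}\le\sum_aw(u^a).$$

Replacing a token amounts to deleting one sentence and inserting another, so $\mathbb P_+(u)\le e^{2\Lambda}\mathbb P_+(u^a)$. By Lemma 2, the expectation of the displayed weight along the ideal chain is at most

$$e^{(n+2)\Lambda}\sum_u\sum_a\mathbb P_+(u^a)\,w(u^a)\le|\Sigma|\,e^{(n+2)\Lambda-\beta m}.$$

Choose $m$ with $\beta m\ge(n+2)\Lambda+\log(|\Sigma|T/\delta)$. Since $T$ is polynomial in $m$, a polynomially large $m$ suffices. The coupled chains then differ with probability at most $\delta$, which proves (6). ∎

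**The example following Theorem 3.** For a persona that depends on the last $c$ tokens, inserting a sentence adds $\ell$ conditional probabilities and alters at most $c$ others. So condition 1 holds with $\Lambda=L(\ell+c)$, and it passes to the mixture.

For condition 2 we use a standard path argument. Let $\mu$ be one persona's law of the next $M$ tokens, and draw $x,x'\sim\mu$ independently. Put $h^i=x'_{\le i}\oplus x_{>i}$. By Cauchy–Schwarz,

$$\operatorname{Var}_\mu f\le\frac M2\sum_i\mathbb E\big(f(h^i)-f(h^{i-1})\big)^2.$$

Swapping the first $i-1$ tokens of $x$ and $x'$ is a bijection on pairs, and it changes $\mu(x)\mu(x')$ by a factor of at most $e^{2cL}$. So the $i$th expectation is at most

$$e^{2cL}\sum_h\mu(h)\sum_{a\in\Sigma}\big(f(h)-f(h^{i\to a})\big)^2,$$

where $h^{i\to a}$ is $h$ with its $i$th token replaced by $a$. Given all other tokens, each value of the $i$th token has conditional probability at least $e^{-(c+1)L}$. The last display is therefore at most $2e^{(3c+1)L}\,\mathbb E_\mu\operatorname{Var}_\mu(f\mid x_{-i})$.

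Conditioning a log-concave family on a prompt gives another such family, so (3) applies. We obtain

$$\operatorname{Var}_\nu f\le1600L^2M^2e^{(3c+1)L}\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i},\theta).$$

Dropping $\theta$ from the conditioning can only increase the expected conditional variance. This gives condition 2. ∎

## F Proof of Theorem 4

In each part we give two admissible instances that look identical to the wrapper. On some prompt their correct responses are more than $1/5$ apart in total variation, so no output is within $1/10$ of both.

For (a) and (b), let $\Sigma=\{0,1\}$, $\ell=1$ and $L=\log10$. Let $\mathbb C_p$ generate i.i.d. tokens equal to $1$ with probability $p$.

**(a)** Distinct models $\mathbb C_p$ are separated. In $\frac12\mathbb C_{0.1}+\frac12\mathbb C_{0.9}$, either component can be $\mathbb P_+$, and the two correct responses are $0.8$ apart.

For $\alpha\le1/3$, take $\mathbb P=\alpha\mathbb C_{0.1}+(1-2\alpha)\mathbb C_{0.5}+\alpha\mathbb C_{0.9}$ and a long prompt of ones. If $\mathbb P_-=\mathbb C_{0.1}$, the correct probability of $1$ tends to $0.9$. If $\mathbb P_-=\mathbb C_{0.9}$, it is at most $0.5$.

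**(b)** Let $\mathbb P=\int\mathbb C_p\,d\pi(p)$, where $\pi$ has density proportional to $e^{-\lambda p}$ on $[0.1,0.9]$. Choose $\lambda$ so that $\pi([0.5,0.9])=\alpha$. In the first instance, $\mathbb P_+=\mathbb P_-=\mathbb P$. In the second, $\mathbb P_+$ and $\mathbb P_-$ are obtained by conditioning $\pi$ on $p\le0.5$ and on $p>0.5$. In both, $\mathbb P_+$ is a log-concave learner. On long prompts of ones, the correct probability of $1$ tends to $0.9$ in the first and is at most $0.5$ in the second.

**(c)** Let $v=|\Sigma|$. Fix a prompt $s\in\Sigma^n$ and two tokens, called $0$ and $1$. For $i\in\{0,1\}$, let $\mathbb Q_i$ generate i.i.d. sentences with uniform tokens, with one exception. If a sentence begins with $s$, its last token is set to $i$ with probability $1/2$ and is uniform otherwise. Each $\mathbb Q_i$ is a log-concave learner with one persona and floor $1/(2v)=e^{-L}$. Their responses to $s$ are $1/2$ apart.

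Let $U$ be the uniform law on sentences, and let $U_s$ be uniform on sentences beginning with $s$. Let $\mathbb S$ generate i.i.d. sentences from $e^{-6\beta}U+(1-e^{-6\beta})U_s$. Put $m_0=\lfloor n\log v/(7\beta)\rfloor$. Since $L\le2\log v$, we have $m_0\ge\lfloor Ln/(14\beta)\rfloor$. On texts of $m_0$ sentences define

$$\mathbb P_-^{(i)}=\mathbb S+\frac{1-\alpha}{2\alpha}\,(\mathbb Q_{1-i}-\mathbb Q_i),$$

and generate any later sentences independently from $\mathbb S$. On the first $m_0$ sentences,

$$\alpha\mathbb P_-^{(i)}+(1-\alpha)\mathbb Q_i=\alpha\mathbb S+\tfrac{1-\alpha}2(\mathbb Q_0+\mathbb Q_1),$$

which does not depend on $i$. It remains to check that $\mathbb P_-^{(i)}$ is a distribution and is $\beta$-separated from $\mathbb Q_i$.

Suppose that exactly $j$ of the $m_0$ sentences of a text $z$ begin with $s$. If $j=0$, then $\mathbb Q_0(z)=\mathbb Q_1(z)$. If $j\ge1$, then

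$$\mathbb Q_i(z)\le v^{j}\,v^{-m_0\ell},\qquad \mathbb S(z)\ge e^{-6\beta m_0}\big((1-e^{-6\beta})v^n\big)^j\,v^{-m_0\ell}.$$

For large $n$, the ratio of these bounds is largest at $j=1$. Therefore, uniformly in $z$,

$$\frac{|\mathbb Q_0(z)-\mathbb Q_1(z)|}{\mathbb S(z)}\le\frac{e^{6\beta m_0}\,v^{1-n}}{1-e^{-6\beta}}\le\frac{v^{1-n/7}}{1-e^{-6\beta}}\longrightarrow0 .$$

So for large $n$, $\mathbb P_-^{(i)}$ is nonnegative with total mass one, and $\mathbb P_-^{(i)}\le e^{\beta}\,\mathbb S$ on texts of every length.

Finally, split the sum in Definition 1 for a single sentence according to whether the sentence begins with $s$. For $\mathbb S$ and $\mathbb Q_i$ this sum is at most $e^{-3\beta}+v^{-n/2}$, which is at most $e^{-2\beta}$ for large $n$. Hence for every $m\ge1$,

$$\sum_{z\in\Sigma^{m\ell}}\sqrt{\mathbb P_-^{(i)}(z)\,\mathbb Q_i(z)}\le e^{\beta/2}e^{-2\beta m}\le e^{-\beta m}.$$

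∎
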